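# Training speed versus generalization error in very deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Small initial weights help a network generalize, while large initial weights help it train quickly. Advani and Saxe (2017) asked whether these demands conflict in very deep networks. We answer this for students that learn a noisy low-rank teacher by gradient flow, with the numbers of inputs, outputs and examples all of order $N$. For deep linear students we obtain the generalization dynamics exactly, without assuming that the input and input-output correlations can be diagonalized together. The conflict is real. If the hidden layers of a network of depth $D\ge3$ share one initial scale, the least error attainable at time $t$ decays only as $t^{-2D/(D-2)}$, with a constant that we compute. Reaching the statistically optimal error then takes time at least of order $N^{1/2-1/D}$, in units of the largest stable step. The same power law in $t$ is a lower bound for fully trained tanh and centered ReLU networks. The conflict can nevertheless be removed. If only the first and last layers start small, linear networks reach the optimal error in time $O(\log N)$, with constants independent of depth, and the limiting error of tanh networks decays exponentially. Both results have one cause: the signal is learned by features that grow during training, while the noise is fitted by the features present at initialization.

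## 1. Introduction

Two lines of theory give opposite advice about initial weights. Small weights bias gradient descent toward simple functions (Advani and Saxe, 2017; Lampinen and Ganguli, 2019; Woodworth et al., 2020). They also place a deep network near a very flat saddle point, so fast learning calls for large weights (Saxe, McClelland, and Ganguli, 2014). How much training time does a given test error cost? Is that cost a consequence of depth, or of the way deep networks are initialized?

Advani and Saxe (2017) end with this question. They also leave open the generalization dynamics of deep linear networks with several outputs, since the known exact solutions need a joint diagonalization that finite samples do not provide. We show that solving the multiple-output problem answers the question about speed.

In Section 2 we solve the linear dynamics in the high-dimensional limit. Each mode of the teacher is learned by its own copy of a scalar-output network, and the noise is fitted as it would be by a shallow network. Earlier multiple-output analyses assume whitened inputs or nearly commuting correlations (Saxe, McClelland, and Ganguli, 2014; Lampinen and Ganguli, 2019; Gidel, Bach, and Lacoste-Julien, 2019). Bordelon and Pehlevan (2025) treat random data and random weights by dynamical mean field theory.

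In Section 3 we derive the trade-off between time and error. It is already understood that the number of small factors controls the length of a plateau (Saxe, McClelland, and Ganguli, 2014; Li et al., 2016; see Rawal and DeWeese, 2026, for nonlinear networks), and that unequal layer scales can speed up feature learning (Kunin et al., 2024). We determine the test error that a short plateau forces at every later stopping time, and prove that two small layers avoid it. Fast low-rank recovery from small weights was known for two factors under restricted isometry assumptions (Stöger and Soltanolkotabi, 2021; Soltanolkotabi, Stöger, and Xie, 2023). Our guarantee holds at every depth and needs only a bounded condition number.

In Section 4 we turn to nonlinear networks with all layers trained. Longer proofs are given in the appendices.

## 2. Generalization dynamics in deep linear networks with many outputs

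A teacher maps an input $x\sim\mathcal N(0,I_N)$ to

$$y=\bar Wx+\eta,\qquad \bar W=\sum_{i=1}^r s_i\bar a_i\bar b_i^T,\qquad \eta\sim\mathcal N(0,\sigma^2I_N/N). \tag{1}$$

The singular values $s_1\ge\dots\ge s_r>0$ and the total noise power $\sigma^2>0$ are fixed. The student sees $P$ examples, collected in $X,Y\in\mathbb R^{N\times P}$, and $P/N\to\alpha$. We write

$$\Sigma=XX^T/P,\qquad S=YX^T/P,\qquad \Xi=(Y-\bar WX)/\sqrt P,\qquad \Gamma=S-\bar W\Sigma .$$

Superscripts $\parallel$ and $\perp$ denote projection, on the left, onto the span of the $\bar a_i$ and onto its complement. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Positive constants $c,C$ depend only on $\alpha,\sigma,s_1,\dots,s_r$ and on any quantity that a statement declares fixed. Standard Gaussian matrix bounds (Vershynin, 2018) give, with probability tending to one,

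$$\|\Sigma\|\le C,\qquad \|\Xi\|\le CN^{-1/2},\qquad \|\Gamma^\perp\|_F\ge c,\qquad\text{and}\quad \Sigma\succeq cI\ \text{ if }\alpha>1. \tag{2}$$

The student is a product $W=W_D\cdots W_1$ of $N\times N$ matrices. Layer $l$ starts at $g_lO_l$, with $O_l$ orthogonal and *gain* $g_l\ge0$. Exactly one gain is zero, as when the readout starts at zero. The initial output therefore vanishes, and none of the error found below is left over from a random initial function.

All layers follow gradient flow on $L=\|Y-WX\|_F^2/(2P)$:

$$\dot W_l=(W_D\cdots W_{l+1})^TR\,(W_{l-1}\cdots W_1)^T,\qquad R=S-W\Sigma. \tag{3}$$

We track the estimation error $E(t)=\|W-\bar W\|_F^2$, which is the test error minus $\sigma^2$. Since $-\dot L=\sum_l\|\dot W_l\|_F^2$, on the event (2) we have

$$\sum_l\|W_l(t)-W_l(0)\|_F^2\le tL(0)\le Ct. \tag{4}$$

For $\alpha>1$, the decrease of $L$ also gives $\|W\|_F+\|R\|_F\le C$ at all times.

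### 2.1 Closed dynamics for arbitrary gains

The flow conserves $W_{l+1}^TW_{l+1}-W_lW_l^T$ (Arora, Cohen, and Hazan, 2018). We may therefore define $G_0,\dots,G_D$ by

$$W_l^TW_l=g_l^2+G_{l-1},\qquad W_lW_l^T=g_l^2+G_l.$$

These matrices share one spectrum $z_1\ge\dots\ge z_N$, which is nonnegative because one gain vanishes. Let

$$p(z)=\prod_{l=1}^D(g_l^2+z),\qquad q(z)=p(z)/z,\qquad \kappa=q(0).$$

Repeated use of $W_lG_{l-1}=G_lW_l$ gives $W^TW=p(G_0)$, $WW^T=p(G_D)$ and

$$\begin{gathered}\dot W=\mathcal A(R):=\sum_l\prod_{m>l}(g_m^2+G_D)\;R\;\prod_{m<l}(g_m^2+G_0),\\ \dot G_0=W^TR+R^TW,\qquad \dot G_D=RW^T+WR^T.\end{gathered} \tag{5}$$

Write the singular value decomposition as $W=\sum_iu_ia_ib_i^T$, so that $u_i^2=p(z_i)$. The sum in (5) telescopes, and $\mathcal A$ multiplies $R_{ij}=a_i^TRb_j$ by the divided difference

$$\mathcal A_{ij}=\frac{p(z_i)-p(z_j)}{z_i-z_j}\in[\kappa,\,p'(z_1)]. \tag{6}$$

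In particular, $W(t)$ does not depend on the order of the gains. For $u^2=p(z)$, define

$$K(u)=p'(z),\qquad \Psi(u)=\int_0^u\frac{du'}{K(u')}=\int_0^z\frac{dz'}{2\sqrt{p(z')}} .$$

Differentiating the singular values as in Arora et al. (2019) gives $\frac{d}{dt}\Psi(u_i)=R_{ii}$ for almost every $t$. Hence, for $\alpha>1$,

$$\sum_i\Psi(u_i)^2\le Ct^2. \tag{7}$$

Thus $\Psi(u)$ measures the time needed to grow a mode of strength $u$.

### 2.2 Exact learning curves in the high-dimensional limit

Let $\rho$ be the limiting eigenvalue distribution of $\Sigma$ (Marchenko and Pastur, 1967). It has mean $1$ and second moment $\mu^2=1+1/\alpha$. To a teacher mode of strength $s$ we attach functions of the eigenvalue $\lambda$, starting from $v=0$:

$$\partial_tv=\sqrt{q(z)}\,\lambda\,(s-w),\qquad w=\sqrt{q(z)}\,v,\qquad z=\int v^2\,d\rho. \tag{8}$$

This is the scalar-output reduction of Advani and Saxe (2017), adapted to unequal gains. Let $w_i$ be its solution for $s=s_i$.

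**Theorem 1.** *Fix $\alpha>0$, the depth, the gains and $t$. Then $E(t)$ converges in probability to*

$$\bar E(t)=\sum_{i=1}^r\int\big(s_i-w_i(t,\lambda)\big)^2d\rho(\lambda)+\frac{\sigma^2}{\alpha}\int\frac{(1-e^{-\kappa t\lambda})^2}{\lambda}\,d\rho(\lambda). \tag{9}$$

The proof is in Appendix A. The teacher's input directions are not eigenvectors of $\Sigma$, but the vectors $f(\Sigma)\bar b_i$ belonging to different modes become orthogonal. This takes the place of joint diagonalization.

The two terms of (9) evolve at different rates. A signal mode learns at rate $q(z)$, which increases as the mode grows. The noise is spread over so many output directions that none of them grows appreciably, and it is fitted at the initial rate $\kappa$. Low error therefore requires learning the signal while $\kappa t$ is still small.

For $\alpha<1$, the atom of $\rho$ at zero contributes a fixed error, and for $\alpha=1$ the spectrum has no gap. To isolate the effect of depth, we take $\alpha>1$ from now on.

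## 3. Training time vs generalization error

### 3.1 The number of small layers sets the scaling law

Suppose that $k$ layers start small: one has gain $0$ and $k-1$ have gain $g$. The other $D-k$ layers have gain $1$. The case $k=D$ is a common scale for all hidden layers. Let $\bar E^*(t)=\inf_{g>0}\bar E(t)$ be the least error attainable at time $t$.

**Theorem 2.** *Fix $2\le k\le D$, and let $t\to\infty$. If $k\ge3$, then*

$$\bar E^*(t)\sim\frac{\sigma^2}{\alpha}\left(\frac{\beta_k}{\mu s_r}\right)^{\frac{4(k-1)}{k-2}}t^{-\frac{2k}{k-2}},\qquad \beta_k=\int_0^\infty\frac{dy}{2\sqrt{y(1+y)^{k-1}}}. \tag{10}$$

*If $k=2$, then $e^{-Ct}\le\bar E^*(t)\le e^{-ct}$.*

The proof is in Appendix B. The weakest mode leaves its plateau at a time proportional to $g^{2-k}$, which forces $g\gtrsim t^{-1/(k-2)}$. The noise term is proportional to $(g^{2k-2}t)^2$, and substitution gives the exponent. With a common scale, it falls from $6$ at depth three toward $2$ in very deep networks. A single small layer does not help: for $k=1$ we have $\kappa=1$, and (9) stays bounded away from zero.

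### 3.2 A lower bound at finite size and any depth

To compare different depths we must account for the learning rate. Let $\Lambda(t)$ be the largest eigenvalue of the Gauss–Newton matrix of $L$. Stable learning rates are of order $1/\Lambda$, so, following Saxe, McClelland, and Ganguli (2014), we measure the cost of training by

$$T=t\,\max_{t'\le t}\Lambda(t').$$

By (2) and (6), $\Lambda$ is within constant factors of $K(u_1)$. The arithmetic-geometric mean inequality gives $K(u)\ge Du^{2-2/D}$, so any network that has learned the teacher has $\Lambda\ge cD$.

The benchmark for the error is $1/N$. Even a learner told the directions $\bar b_i$ must estimate $N$ output coordinates per mode, each observed with variance about $\sigma^2/(NP)$.

**Theorem 3.** *On the event (2), the following holds for every $D\ge3$, $g>0$ and $t\ge0$. If all nonzero gains equal $g$ and $1+T\le cN^{1/2-1/D}$, then*

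$$E(t)\ge c\,(1+T)^{-2D/(D-2)}.$$

*The constant does not depend on $D$ or $g$. In particular, error $O(1/N)$ requires $T=\Omega(N^{1/2-1/D})$.*[^1]

[^1]: Starting all $D$ layers at one gain $g\le1$ is worse still. Then $\dot u_i=Du_i^{2-2/D}R_{ii}$ (Arora et al., 2019), so $u_i\le C$ and $|\frac{d}{dt}u_i^{2/D-1}|\le CD$. The singular values start equal, so $u_1\ge s_1/2$ forces $E\ge(N-r)u_N^2\ge cN(1+Dt)^{-2D/(D-2)}$.

The proof, in Appendix C, rests on the following lemma, which makes no use of linearity. If $H$ is the matrix of last hidden layer activities divided by $\sqrt P$, then the readout rows $V=W_D^\perp$, which see only noise, obey

$$\dot V=(\Xi^\perp-VH)H^T,\qquad V(0)=0. \tag{11}$$

**Lemma 4.** *Let $H$ be any continuous path, and let $V^0$ solve (11) with $H$ frozen at $H^0=H(0)$. If $\|H-H^0\|_F\le d$ on $[0,t]$, then*

$$\|V\|\le\sqrt t\,\|\Xi\|,\qquad \|V-V^0\|_F\le3td\,\|\Xi\|.$$

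*Proof.* For a unit vector $a$,

$$\tfrac12\tfrac{d}{dt}|a^TV|^2=\langle a^T\Xi^\perp-a^TVH,\ a^TVH\rangle\le\|\Xi\|^2/4.$$

This proves the first bound, for $V^0$ as well as $V$. Next let $U=V-V^0$ and $J=H-H^0$. The frozen residual $R^0=\Xi^\perp-V^0H^0=\Xi^\perp\exp(-tH^{0T}H^0)$ has norm at most $\|\Xi\|$. Therefore

$$\tfrac12\tfrac{d}{dt}\|U\|_F^2=\langle U,R^0J^T\rangle-\|UH\|_F^2-\langle UH,V^0J\rangle\le d\,\|\Xi\|\,\|U\|_F+\tfrac14td^2\|\Xi\|^2 .$$

Integrate, and solve the resulting quadratic inequality for $\sup_{[0,t]}\|U\|_F$. ∎

Since $\|\Xi\|\le CN^{-1/2}$, the features can change enough to learn the signal without affecting how the noise is fitted.

### 3.3 Two small layers remove the conflict

Theorem 2 suggests putting all of the smallness into two layers. We give the two outer layers and the middle layers the gains

$$\{g_1,g_D\}=\{0,\sqrt{\epsilon/D}\,\},\qquad g_2=\dots=g_{D-1}=D^{1/(D-2)}. \tag{12}$$

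In a deep network the middle gain is only slightly above one. The excess compensates for the learning rate of order $1/D$.

**Theorem 5.** *The following hold for every $D\ge3$, with constants independent of $D$.*

*(a) Let $\epsilon=N^{-4}$ and $N\ge C$. On the event (2), there is a stopping time at which $T\le C\log N$ and $E\le C/N$.*

*(b) For every $\tau\ge C$ there is an $\epsilon\in(0,1)$ for which $\bar E(\tau/D)\le e^{-c\tau}$.*

Theorems 3 and 5 give an exponential separation between two initializations of the same network. Both use the data only through (2).

The difficulty in part (a) is that training passes several saddle points, over times too long for Theorem 1 to apply. Appendix D shows that the deep flow is exactly a two-layer flow driven by a modified residual. That flow has a conserved quadratic form, which limits how long it can stay near any saddle.

## 4. Speed and generalization in deep nonlinear networks

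We now take $\phi$ to be tanh or ReLU, and consider

$$h_0=x,\qquad h_l=\phi(W_lh_{l-1})-m_l\quad(1\le l<D),\qquad f(x)=W_Dh_{D-1}.$$

The fixed vector $m_l$ makes $h_l$ have mean zero at initialization. It vanishes for tanh. All $W_l$ follow gradient flow on the squared loss. For ReLU we allow any absolutely continuous solution of the backpropagation equations with $\phi'(0)\in[0,1]$. The estimation error is $E(t)=\mathbb E_x|f(x)-\bar Wx|^2$.

**A common scale imposes the same power law.** The lower bound holds well outside the kernel regime.

**Theorem 6.** *Fix $D\ge3$ and $g_{\max}$. Let $W_D(0)=0$ and $W_l(0)=gO_l$ for $l<D$, where $0<g\le g_{\max}$ and the $O_l$ may depend on $N$ but not on the data. With probability tending to one,*

$$E(t)\ge c\,(1+t)^{-2D/(D-2)}\qquad\text{for all }t\le N^c.$$

**Two small layers restore exponential decay.** When the zero layer comes first, the activity is spread thinly over the hidden units, and tanh stays in its linear range throughout learning.

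**Theorem 7.** *Let $\phi=\tanh$ and $g_1=0$, and let the $O_l$ be independent and uniformly distributed. For fixed depth, gains and $t$, the error $E(t)$ converges in probability to (9). In particular, Theorem 5(b) holds for tanh networks of every depth $D\ge3$.*

Both theorems are proved in Appendix E.

## 5. Discussion

In this model, speed and generalization conflict when three or more layers share a small scale, and they do not conflict when exactly two layers are small. Depth then costs nothing in the order of either the training cost or the error.

A stable learning rate schedule cannot replace the change of initialization. Suppose $s_1>s_r$ and $\bar E(t)\le s_r^2/4$. Lemma 8 below, with small $\delta$, shows that the strongest mode leaves its plateau by time $s_rt/((1-\delta)^2s_1)$. The curvature is therefore bounded below for a fixed fraction of the run, and $\int_0^t\Lambda\ge ct$. Weak modes must wait at the learning rate set by strong ones, an effect that needs several outputs.

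Our results have several limits. They concern gradient flow from orthogonal weights with a teacher of fixed rank, and $T$ is a proxy for the number of discrete steps. We have shown that the exponent in Theorem 3 is attained when $N\to\infty$ first, but not throughout its finite-size range. The positive result for tanh relies on its linear range, and we prove no counterpart for ReLU. Whether two small layers also suffice when the student must learn a nonlinear rule remains open.

## Appendix A. The high-dimensional limit

We prove Theorem 1. The system (8) has a global solution, continuous in $(t,\lambda)$, because $\dot z=2\int\lambda w(s-w)\,d\rho\le s^2/2$. Let $\chi_i=\lambda(s_i-w_i)$. Write $\mathbf v_i=v_i(\Sigma)\bar b_i$, and define $\mathbf w_i$ and $\boldsymbol\chi_i$ likewise. Rotation invariance of $\Sigma$ and the Marchenko–Pastur law give

$$\bar b_i^Tf(\Sigma)\bar b_j\to\delta_{ij}\int f\,d\rho \tag{13}$$

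in probability, uniformly over compact families of continuous functions.

With $\varphi(\lambda)=(1-e^{-\kappa t\lambda})/\lambda$ and $z_i$ taken from (8), consider the trial solution

$$\tilde W=\sum_i\bar a_i\mathbf w_i^T+\Gamma\varphi(\Sigma),\qquad \tilde G_0=\sum_i\mathbf v_i\mathbf v_i^T,\qquad \tilde G_D=\sum_iz_i\bar a_i\bar a_i^T .$$

Its residual is $\tilde R=\sum_i\bar a_i\boldsymbol\chi_i^T+\Gamma e^{-\kappa t\Sigma}$. We claim that it satisfies (5) up to $o(1)$ in Frobenius norm, uniformly on bounded time intervals.

All these matrices have bounded Frobenius norm, and $\|\Gamma\|\le CN^{-1/2}$. The product of a term containing $\Gamma$ with any of them is therefore negligible. The only surviving noise term is $\kappa\Gamma e^{-\kappa t\Sigma}$ in $\mathcal A(\tilde R)$, and it equals the derivative of $\Gamma\varphi(\Sigma)$.

The equation for $G_0$ now follows from $\dot{\mathbf v}_i=\sqrt{q(z_i)}\,\boldsymbol\chi_i$. The equation for $G_D$ follows from (13) and $\dot z_i=2\langle w_i,\chi_i\rangle_\rho$. For the remaining equation, expand $p(z)=\sum_np_nz^n$, so that

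$$\mathcal A(R)=\sum_np_n\sum_{j+j'=n-1}G_D^{\,j}RG_0^{\,j'}.$$

By (13), the terms with $j'=0$ send $\bar a_i\boldsymbol\chi_i^T$ to $q(z_i)\bar a_i\boldsymbol\chi_i^T$, and the others send it to $q'(z_i)\langle v_i,\chi_i\rangle_\rho\,\bar a_i\mathbf v_i^T+o(1)$. This matches (8), which gives

$$\dot w=q(z)\chi+q'(z)\langle v,\chi\rangle_\rho\,v. \tag{14}$$

The vector field in (5) is Lipschitz on Frobenius-bounded sets, uniformly in $N$. The true and trial solutions both start at zero, so Grönwall's inequality gives $\|W-\tilde W\|_F\to0$.

Finally, given $X$, the quantity $\|\Gamma\varphi(\Sigma)\|_F^2$ is a sum over $N$ independent Gaussian rows. It concentrates around $(\sigma^2/P)\operatorname{tr}\Sigma\varphi(\Sigma)^2$. The cross terms with the signal are $O(N^{-1/2})$, and (9) follows. ∎

## Appendix B. Plateau lengths and the scaling law

**Lemma 8.** *Let $w$ solve (8) with any gains, and let $u=\|w\|_\rho$.*

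*(i) $\Psi(u)\le\mu st$.*

*(ii) For $0<\delta<1/2$ there is a time $t_\delta\le\Psi(\delta s)/((1-\delta)^2\mu s)$ after which*

$$u\ge c\delta s,\qquad \|s-w\|_\rho^2\le Cs^2e^{-cq_\delta(t-t_\delta)}.$$

*Here $q_\delta$ is the value of $q$ at $u=c\delta s$.*

*Proof.* Since $u^2=p(z)$, we have $\frac{d}{dt}\Psi(u)=\langle w/u,\lambda(s-w)\rangle_\rho\le\mu s$. This proves (i).

Let $t_\delta$ be the first time at which $w$ reaches $\delta s$ somewhere on the support of $\rho$. Until then, $(1-\delta)s\lambda\le\chi\le s\lambda$. Integrating (8) gives $(1-\delta)a\lambda\le w\le a\lambda$ for a scalar $a(t)$. Hence $\frac{d}{dt}\Psi(u)\ge(1-\delta)^2\mu s$, and $u\le\delta s$ gives the bound on $t_\delta$.

Let $\ell=\frac12\int\lambda(s-w)^2d\rho$. The support of $\rho$ is bounded away from zero, so (14) gives $\dot\ell\le-c\,q(z)\ell$. At time $t_\delta$ we have $a\ge c\delta s$, and therefore $\ell(0)-\ell\ge c\delta s^2$. This persists because $\ell$ decreases. Since $\ell(0)-\ell\le\mu su$, we get $u\ge c\delta s$ at all later times. Then $q(z)\ge q_\delta$, which proves (ii). ∎

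*Proof of Theorem 2.* Here $p(z)=z(g^2+z)^{k-1}(1+z)^{D-k}$ and $\kappa=g^{2k-2}$. From $p(z)\ge z^D$ we get $q\ge u^{2-2/D}$, so $q_\delta$ is bounded below independently of $g$. The noise term of (9) increases with $\kappa t$, and is asymptotic to $(\sigma^2/\alpha)(\kappa t)^2$ as $\kappa t\to0$.

Let $k\ge3$. The substitution $z=g^2y$ gives $\Psi(u)\le\beta_kg^{2-k}$. By dominated convergence, $\Psi(u)\sim\beta_kg^{2-k}$ for fixed $u>0$ as $g\to0$.

For the upper bound, choose $g$ so that $\beta_kg^{2-k}=(1-\delta)^3\mu s_rt$. Every mode then has $t_\delta\le(1-\delta)t$, so the signal error is exponentially small in $t$. Evaluating the noise term and letting $\delta\to0$ gives the upper bound in (10).

Conversely, if $\bar E(t)\to0$ along some choice of $g$, then $\kappa t\to0$ and hence $g\to0$. The weakest mode must eventually have $u\ge s_r/2$. Lemma 8(i) then gives $\beta_kg^{2-k}\le(1+o(1))\mu s_rt$, and the noise term gives the matching lower bound.

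For $k=2$ we have $\Psi(u)=\log(1/g)+O(1)$ at fixed $u$. Taking $\delta=1/4$ and $g=e^{-\mu s_rt/8}$ gives the upper bound. Lemma 8(i) forces $g\ge e^{-Ct}$, which gives the lower bound. ∎

## Appendix C. The lower bound for a common scale

We prove Theorem 3. By (6), we may take the zero layer to be the last. We may also assume $E(t)\le s_1^2/4$, so that $u_1\ge s_1/2$.

**Fast training needs a large gain.** Put $u_0^2=g^{2D}/D$, $z=g^2y/D$ and $Q=(1+y/D)^{D-1}$. Then

$$u^2=u_0^2\,yQ,\qquad q=\kappa Q,\qquad K=\kappa(1+y)(1+y/D)^{D-2}.$$

It follows that $K(u)\le2e\kappa$ for $u\le u_0$, and that $K(u)\ge\kappa(u/u_0)^{2-2/D}$ for all $u$. The first bound and (7) give $\kappa t\ge c\min(u_0,1)$. The second gives $T\ge c\,\kappa t\,u_0^{-2+2/D}$. Together they imply

$$\min(\kappa t,u_0)\ge c\,(1+T)^{-D/(D-2)}. \tag{15}$$

**A large gain fits noise.** By (6), $\dot L\le-\kappa\|R\|_F^2$, and hence $\|R\|_F\le Ce^{-c\kappa t}$. Since $W-\bar W=(\Gamma-R)\Sigma^{-1}$, we have $E\ge c$ once $\kappa t$ exceeds a constant $C_0$. So assume $\kappa t\le C_0$.

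Let $F=W_{D-1}\cdots W_1$, and take polar decompositions $W_l=U_l(g^2+G_{l-1})^{1/2}$. Then $U_lG_{l-1}=G_lU_l$, so $F=U_{D-1}\cdots U_1\,q(G_0)^{1/2}$. We bound the movement of both factors on $[0,t]$.

First, $(\sqrt Q-1)^2\le Q\log Q\le yQ$, which gives

$$\|q(G_0)^{1/2}-\sqrt\kappa\,I\|_F^2\le\kappa\|W\|_F^2/u_0^2 .$$

Second, all singular values of $W_l/g$ are at least one, so $U_l$ is its Frobenius projection onto the unit ball of the operator norm. Projection onto a convex set does not increase distances. By (4),

$$\sum_{l<D}\|U_l-O_l\|_F\le\sqrt{CDt}/g=\sqrt{C\kappa t}/u_0 .$$

Thus $\|F-F(0)\|_F\le C\sqrt\kappa/u_0$.

Apply Lemma 4 with $H=FX/\sqrt P$. The frozen solution satisfies $V^0F(0)=\Gamma^\perp\varphi(\Sigma)$, with $\varphi$ as in Appendix A, so $\sqrt\kappa\|V^0\|_F\ge c\,\kappa t$. Since $F^TF\succeq\kappa I$,

$$\sqrt{E}\ge\|VF\|_F\ge\sqrt\kappa\,\|V\|_F\ge\kappa t\left(c-\frac{C}{\sqrt N\,u_0}\right).$$

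If the constant in the hypothesis on $T$ is small enough, (15) makes the bracket at least $c/2$. A second use of (15) completes the proof. ∎

## Appendix D. Fast learning with two small layers

We prove Theorem 5, again taking the zero layer to be the last. Put $y=Dz$ and $\tau=Dt$. In this appendix, derivatives and $\mathcal A$ refer to $\tau$. The gains (12) give

$$u^2=y(\epsilon+y)m(y),\qquad 1\le m\le e^y,\qquad 0\le m'\le m,$$

where $m(y)=(1+y/(Dg_2^2))^{D-2}$. In particular $y_i\le u_i\le C$.

Let $\Omega=(u^2+\epsilon^2/4)^{1/2}$. Then $\epsilon+2y\le2\Omega\le(\epsilon+2y)\sqrt m$, and so $1\le d\Omega/dy\le(1+y)m$. The mean value theorem turns (6) into

$$\mathcal A_{ij}=(\Omega_i+\Omega_j)\theta_{ij},\qquad 1\le\theta_{ij}\le1+C(u_i+u_j). \tag{16}$$

The depth no longer appears. We also see that $\Lambda\le CD$, and hence $T\le C\tau$.

For part (b), we have $\Psi(s_1)\le(C/D)\log(2/\epsilon)$, $q\ge Du$ and $\kappa t=\epsilon\tau$. Take $\epsilon=e^{-c\tau}$ with small $c$, and apply Lemma 8 with $\delta=1/4$ to (9).

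For part (a), all times below are at most $C\log N$. Since $\|F\|^2=q(z_1)\le CD$, Lemma 4 gives $\|W^\perp\|\le C\sqrt{\tau/N}$. Therefore $\|R^\perp\|=o(1)$.

### D.1 A conserved quadratic form

Let $\omega^2=-\dot L=\sum_{ij}\mathcal A_{ij}R_{ij}^2$, and define $R'$ by $R'_{ij}=\theta_{ij}R_{ij}$. By (16),

$$\|R'-R\|_F+\|W^TR\|_F+\|\dot R\|_F\le C\omega. \tag{17}$$

For a square matrix $A$, write $\hat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. Let $\boldsymbol\Omega=(\hat W^2+\epsilon^2/4)^{1/2}$. Equation (16) says that

$$\dot{\hat W}=\boldsymbol\Omega\hat R'+\hat R'\boldsymbol\Omega.$$

The derivative $\dot{\boldsymbol\Omega}$ is the unique solution of $\boldsymbol\Omega\dot{\boldsymbol\Omega}+\dot{\boldsymbol\Omega}\boldsymbol\Omega=\hat W\dot{\hat W}+\dot{\hat W}\hat W$. Because $\boldsymbol\Omega$ and $\hat W$ commute, that solution is $\hat W\hat R'+\hat R'\hat W$. Hence $M=\boldsymbol\Omega+\hat W$ satisfies

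$$\dot M=\hat R'M+M\hat R',\qquad c\epsilon^2I\preceq M\preceq CI.$$

Every solution of $\dot\xi=\hat R'\xi$ therefore conserves $\xi^TM^{-1}\xi$. At any two times,

$$|\xi(\tau)|\le C\epsilon^{-1}|\xi(\tau_0)|. \tag{18}$$

### D.2 Escape from saddles

Fix a small constant $\delta$. We first show that $\omega\ge c$ whenever $R$ has a singular value in $[\delta,4\delta]$. Let $a$ be the corresponding left singular vector. Then $|a^\perp|\le\|R^\perp\|/\delta=o(1)$, so $|S^Ta|\ge s_r\lambda_{\min}(\Sigma)-o(1)$. On the other hand, $S=R+W\Sigma$ and (17) give $|S^Ta|\le4\delta+C\omega/\delta$. For small $\delta$, this forces $\omega\ge c$.

Now suppose $\|R(\tau_0)\|\ge3\delta$. Start $\xi$ at a top eigenvector of $\hat R(\tau_0)$, and let $n=\xi/|\xi|$ and $\nu=n^T\hat Rn$. By (17),

$$\frac{d}{d\tau}\log|\xi|\ge\nu-C\omega,\qquad \dot\nu\ge2|(\hat R-\nu)n|^2-C\omega .$$

When $\nu\in[2\delta,3\delta]$, either $|(\hat R-\nu)n|\ge\delta$, or $R$ has a singular value in $[\delta,4\delta]$ and $\omega\ge c$. In both cases $\dot\nu\ge-C\omega^2$. Thus $\nu$ cannot fall below $2\delta$ until $L$ has dropped by a constant $c_1$. Until that happens,

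$$\log\frac{|\xi(\tau_0+h)|}{|\xi(\tau_0)|}\ge2\delta h-C\sqrt{c_1h}.$$

This contradicts (18) at $h=C\log(1/\epsilon)$. So every interval of that length which starts with $\|R\|\ge3\delta$ lowers $L$ by at least $c_1$. Since $L(0)\le C$, there is a time $\tau_1\le C\log N$ with $\|R(\tau_1)\|<3\delta$.

### D.3 Only boundedly many modes grow

Let $\tau_2=C_2\log N$, where $C_2$ is a large constant. By (16), $D\Psi(u)\ge c\log(1+u/\epsilon)$ for bounded $u$. Then (7) gives $u_j\le\epsilon\exp(C\tau/\sqrt j)$. Hence there is a constant $j_0$ such that $u_j\le N^{-2}$ for all $j>j_0$ and $\tau\le\tau_2$. In particular,

$$\|W\|_*\le C,\qquad \|W^\perp\|_*\le C\|W^\perp\|_F+1/N .$$

Equation (11) gives

$$0\le\frac D2\|V(\tau_2)\|_F^2=\int_0^{\tau_2}\Big(\langle\Gamma,W^\perp\rangle-\|W^\perp\Sigma^{1/2}\|_F^2\Big)d\tau.$$

Using $\langle\Gamma,W^\perp\rangle\le CN^{-1/2}\|W^\perp\|_*$, we obtain

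$$\int_0^{\tau_2}\|W^\perp\|_F^2\,d\tau\le C\tau_2/N. \tag{19}$$

### D.4 Final convergence

Let $\ell=\frac12\|R^\parallel\Sigma^{-1/2}\|_F^2$. We have $W^\parallel-\bar W=(\Gamma^\parallel-R^\parallel)\Sigma^{-1}$ and $\|\Gamma^\parallel\|_F^2\le C/N$. So there is a constant $c_2$, independent of $\delta$, such that $\ell\le c_2$ implies $\|W^\parallel-\bar W\|\le s_r/2$. In that case,

$$\langle R^\parallel,\mathcal AR^\parallel\rangle\ge c\|W^TR^\parallel\|_F^2\ge c\,\ell.$$

Also $\mathcal A_{ij}\le C(\epsilon+u_i+u_j)$, and therefore

$$\langle R^\perp,\mathcal AR^\perp\rangle\le C\big(\epsilon\|\Gamma\|_F^2+\|W\|_*\|\Gamma\|^2+\|W^\perp\|_F^2\big).$$

Since $\dot\ell=-\langle R^\parallel,\mathcal A(R^\parallel+R^\perp)\rangle$, the Cauchy–Schwarz inequality gives

$$\dot\ell\le-c\,\ell+C/N+C\|W^\perp\|_F^2\qquad\text{while }\ell\le c_2 .$$

The matrix $R^\parallel$ has rank at most $r$, so $\ell(\tau_1)\le c_2/2$ if $\delta$ was chosen small enough. By (19), $\ell$ then stays below $c_2$ until $\tau_2$. For large $C_2$, integration shows that its average over $[\tau_2/2,\tau_2]$ is at most $C/N$. Finally, $E\le C(\ell+1/N)+\|W^\perp\|_F^2$. By (19), $E\le C/N$ at some time in this interval. ∎

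## Appendix E. Nonlinear networks

The bound (4) remains valid here. For ReLU the chain rule holds almost everywhere, because an absolutely continuous function has zero derivative at almost every point of its zero set.

### E.1 Proof of Theorem 6

Let $\kappa=g^{2D-2}$, and let $H_l$ be the matrix of training activities in layer $l$, divided by $\sqrt P$. A superscript $0$ marks initial values.

**Initial features.** The map $h_l^0$ is centered and $g^l$-Lipschitz in $x$. By the Gaussian Poincaré inequality, its covariance $\Sigma_l$ has norm at most $g^{2l}$. By Gaussian concentration it is sub-Gaussian, so $\|H_l^0\|\le Cg^l$ with probability tending to one (Vershynin, 2018).

We also have $\operatorname{tr}\Sigma_l\ge cNg^{2l}$, by induction on $l$. The preactivation variances in layer $l$ sum to $g^2\operatorname{tr}\Sigma_{l-1}$, and each is at most $g^{2l}$. So at least $cN$ of them exceed $cg^{2l}$. Such a preactivation $\zeta$ is centered with fourth moment at most $Cg^{4l}$, so its positive and negative parts both have mean at least $cg^l$. By the Paley–Zygmund inequality, the events $\zeta\ge cg^l$ and $\zeta\le0$ each have probability at least $c$. Hence $\operatorname{Var}\phi(\zeta)\ge cg^{2l}$.

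**Time needed to learn.** Let $d=\max_l\|W_l-W_l(0)\|_F$. Since $\phi$ is 1-Lipschitz,

$$\|h_l-h_l^0\|_{L^2}\le dg^{l-1}+(g+d)\|h_{l-1}-h_{l-1}^0\|_{L^2}.$$

The same recursion holds on the training set, with a constant multiplying the first term. Thus

$$\|h_l-h_l^0\|_{L^2}+\|H_l-H_l^0\|_F+\|H_l\|\le C(g+d)^l. \tag{20}$$

The errors backpropagated to layer $l$, divided by $\sqrt P$, have Frobenius norm at most $(g+d)^{D-l}\sqrt{2L(0)}$. It follows that

$$\dot d\le C(g+d)^{D-1},\qquad \|f\|_{L^2}\le Cd(g+d)^{D-1}.$$

For a small constant $c_0$ and $t\le c_0g^{2-D}$, these give $\|f\|_{L^2}\le s_1/2$, so $E\ge s_1^2/4$. At all later times,

$$\kappa t\ge c\,t^{-D/(D-2)}. \tag{21}$$

**Noise fitted by that time.** By (4), $d\le C\sqrt t$. Write $h=h_{D-1}$ and $H=H_{D-1}$. Lemma 4 and (20) give

$$\|Vh-V^0h^0\|_{L^2}\le CN^{-1/2}(1+t)^{(D+1)/2}. \tag{22}$$

Let $A=H^0H^{0T}$ and $\psi(\lambda)=(1-e^{-t\lambda})/\lambda$, so that $V^0=\Xi^\perp H^{0T}\psi(A)$. Given $X$, the mean of $\|V^0h^0\|_{L^2}^2$ is

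$$\frac{(N-r)\sigma^2}{NP}\operatorname{tr}\big(\Sigma_{D-1}A\psi(A)^2\big)\ge\frac cN\min(t,1/\kappa)^2\operatorname{tr}(\Sigma_{D-1}A),$$

where we used $\|A\|\le C\kappa$. The last trace is an average of $P$ independent terms. Each has mean $\operatorname{tr}\Sigma_{D-1}^2\ge cN\kappa^2$ and second moment at most $CN^2\kappa^4$. So the trace exceeds $cN\kappa^2$ with probability tending to one.

The quantity $\|V^0h^0\|_{L^2}^2$ is a sum of $N-r$ independent, identically distributed, nonnegative Gaussian quadratic forms. It exceeds half its mean except with probability $e^{-cN}$. Its time derivative is polynomially bounded, so a union bound over a polynomially fine grid gives

$$\|V^0h^0\|_{L^2}\ge c\min(1,\kappa t)\qquad\text{for all }t\in[c_0g^{2-D},N].$$

Now $\sqrt E\ge\|Vh\|_{L^2}$. For $t\le N^c$ with small $c$, the error in (22) is negligible compared with this lower bound, and (21) completes the proof. ∎

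### E.2 Proof of Theorem 7

Let $W_l^*$ be the linear network trained from the same weights on the same data. For $1\le l<D$, let $Z_l^*$ and $\Delta_l^*$ be its $N\times P$ matrices of preactivations and backpropagated errors. Since $W_1(0)=0$, (4) bounds their Frobenius norms by $C\sqrt P$ on a fixed time interval.

The laws of these matrices are invariant under rotation on the left, because the $O_l$ are uniform. They are also invariant on the right, because rotating the examples preserves both the law of $(X,Y)$ and the linear dynamics. The event (2) is invariant under these rotations. A matrix $A$ rotated uniformly on both sides has $\mathbb E\|A\|_4^4\le9\|A\|_F^4/(NP)$, where $\|\cdot\|_4$ is the entrywise norm. Hence

$$M(t)=1+\sum_l\big(\|Z_l^*\|_4+\|\Delta_l^*\|_4\big)$$

has bounded fourth moment on the event (2).

Let $Z_l$ and $\Delta_l$ be the corresponding matrices of the tanh network, and let $d=\sum_l\|W_l-W_l^*\|_F$. All weights have bounded operator norm by (4). Using $|\tanh z-z|\le z^2$ in the forward pass gives

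$$\|Z_l-Z_l^*\|_F+\|\tanh Z_l-Z_l^*\|_F\le C(\sqrt P\,d+M^2).$$

In the backward pass, $|1-\tanh'z|\le|z|$. The additional error introduced at layer $l$ is therefore at most $\|\Delta_l^*\|_4(\|Z_l-Z_l^*\|_F+\|Z_l^*\|_4)$. Thus $\|\Delta_l-\Delta_l^*\|_F\le CM(\sqrt P\,d+M^2)$, and

$$\dot d\le CMd+CM^3/\sqrt P.$$

Grönwall's inequality gives $d\to0$ in probability.

For a fresh input, left invariance shows that the linear preactivations satisfy $\mathbb E\|z_l^*\|_4^4\le C/N$ on the event (2). The same forward estimate then gives $\|f-W^*x\|_{L^2}\to0$, and Theorem 1 applies. ∎
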